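\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\underline{l}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\esup}{\operatornamewithlimits{ess\,sup}}

\title{Max-plus Control and its Risk-sensitive Approximation by Direct Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fleming, Kaise and Sheu studied finite horizon control problems with max-plus additive running cost, a compact control set and bounded $C^1$ data with bounds on first derivatives. Their strategies are nonanticipative and right-continuous with left limits. They showed that the value function is the unique bounded Lipschitz viscosity solution of a terminal value problem for a quasivariational inequality, and that it is the limit of risk-sensitive value functions. This paper gives short proofs of both theorems under the same assumptions. They follow from one elementary verification theorem, which places the value function between any bounded semicontinuous subsolution and supersolution satisfying the terminal inequalities. The max-plus dynamic programming principle, the calculation of its generator and the doubling of variables are not needed.
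\end{abstract}

\section{Introduction}

Exponential functionals of a diffusion with small noise are governed by a deterministic maximization problem. The noise is replaced by a disturbance $v\in L^2$, and the expectation of a functional $Z$ by the max-plus expectation
\[
 E^+[Z]=\sup_v\Big\{Z(v)-\frac12\int_t^T|v(s)|^2ds\Big\}.
\]
In the same limit, an integral over time turns into a maximum over time. See \cite{F04} for this calculus in the absence of control.

Fleming, Kaise and Sheu \cite{FKS10} added a control $u(s)$, chosen from the past of the disturbance so as to minimize $E^+[\esup_s l(x(s),u(s))]$. They obtained two main results on the value function $V$, under the assumptions recalled in Section 2. First, $V$ is the unique bounded Lipschitz viscosity solution of the quasivariational inequality (QVI) \eqref{QVI} with the terminal condition \eqref{terminal} \cite[Theorem 4.9]{FKS10}. Second, $V$ is the locally uniform limit of the logarithmic value functions of risk-sensitive problems \cite[Theorem 6.3]{FKS10}.

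The proof in \cite{FKS10} is the only one we know of. It establishes a dynamic programming principle, and computes the generator of the associated semigroup by means of an approximate fixed point lemma for pairs of strategies. It then proves a comparison theorem by doubling variables for a discontinuous Hamiltonian, following Barron-Ishii \cite{BI89}. Our purpose is to replace these steps by a single argument.

In Section 3 we show directly that
\begin{equation}
 \text{subsolution}\ \le\ V\ \le\ \text{supersolution}
\label{sandwich}
\end{equation}
for bounded semicontinuous functions satisfying the terminal inequalities (Theorem \ref{ver}). Nothing about $V$ is used except its definition. Both halves of \eqref{sandwich} come from one differential inequality for a weighted squared distance (Lemma \ref{key}). The weight decays at a rate depending on the disturbance. This takes care of the quadratic growth of the Hamiltonian, so the resulting comparison theorem does not need the intermediate Lipschitz solution assumed in \cite[Theorem 5.1]{FKS10}.

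Once \eqref{sandwich} is known, any construction of a possibly discontinuous solution must produce $V$. In Section 4, Perron's construction gives the first main result (Theorem \ref{char}); its proof is self-contained. In Section 5, the semicontinuous limits of Barles-Perthame \cite{BP87} give the second (Theorem \ref{limit}). There, as in \cite{FKS10}, we quote the textbook Bellman equation for a controlled diffusion. Neither of the two theorems is used in the proof of the other.

Several of the ideas are borrowed. Steering toward a nearby point where a penalized function is optimal is the aiming method of Krasovskii-Subbotin \cite{KS88}, in the form developed in \cite{GS94}, \cite{CLS99}; weights decaying exponentially in time are customary there. Verification has been used in place of dynamic programming for games by \'Swi\k{e}ch \cite{Sw96}, and together with a version of Perron's method by S\^irbu \cite{Si14}. Our disturbance follows the maximizer in the Hamiltonian until the running cost is large enough, and is then switched off. This is the plan of the smooth verification theorem \cite[Theorem 2.1]{FKS10}, and right-continuity serves to prolong a disturbance in \cite[Lemma 4.8]{FKS10} as well. We carry out the plan with a maximality argument of the kind in \cite{BB76}. The contribution of this paper is the resulting proof of \eqref{sandwich}.

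\section{Max-plus control problem}
\subsection{Dynamics, strategies and value function}

Fix $T>0$. For $0\le t<T$, the state satisfies
\begin{equation}
 \dot x(s)=b(x(s),u(s),v(s)),\quad t\le s\le T,\qquad x(t)=x\in\R^n,
\label{system}
\end{equation}
where $b(x,u,v)=f(x,u)+\sigma(x,u)v$ and $\sigma$ is an $n\times d$ matrix. The control $u(\cdot)$ is measurable with values in $U$, and $v\in L^2[t,T]=L^2([t,T];\R^d)$. The running cost is $l(x,u)$. Throughout the paper we make the assumptions of \cite{FKS10}:
\begin{itemize}
\item[(A1)] $U$ is a nonempty compact subset of $\R^m$.
\item[(A2)] $f,\sigma\in C^1(\R^n\times U)$, with $f$, $\sigma$, $f_x$, $\sigma_x$ bounded.
\item[(A3)] $l\in C^1(\R^n\times U)$, with $l$, $l_x$, $l_u$ bounded.
\end{itemize}
Let $L>0$ bound $|f|$, $|\sigma|$, $|l|$ and the Lipschitz constants in $x$ of $f$, $\sigma$, $l$, with the operator norm for matrices. We set
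\[
 Q=(0,T)\times\R^n,\qquad \lmin(x)=\min_{u\in U}l(x,u),\qquad M=L^2+\tfrac12 nL^4.
\]
The function $\lmin$ is also $L$-Lipschitz.

The class $\Gamma(t,T)$ of strategies consists of the maps $\alpha$ from disturbances to controls with the following properties:
\begin{itemize}
\item[(S1)] Each control $\alpha[v]$ is right-continuous and has left limits.
\item[(S2)] For every $s\in[t,T]$, the values of $\alpha[v]$ at all points of $[t,s]$ are determined by the restriction $v|_{[t,s]}\in L^2[t,s]$.
\end{itemize}
The value function is given by $V(T,x)=\lmin(x)$ and, for $t<T$, by
\begin{equation}
 V(t,x)=\inf_{\alpha\in\Gamma(t,T)}\ \sup_{v\in L^2[t,T]}
 \Big\{\esup_{t\le s\le T}l(x(s),\alpha[v](s))-\frac12\int_t^T|v|^2ds\Big\},
\label{value}
\end{equation}
where $u=\alpha[v]$ in \eqref{system}. Clearly $|V|\le L$.

\subsection{Two forms of the equation}

Let
\begin{equation}
 H^u(x,p)=\max_{v\in\R^d}\Big\{p\cdot b(x,u,v)-\frac12|v|^2\Big\}
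 =f(x,u)\cdot p+\frac12|\sigma(x,u)^Tp|^2.
\label{H}
\end{equation}
The maximizer is $v=\sigma(x,u)^Tp$. The function
\[
 G(x,r,q,p)=\min_{u\in U}\max\{q+H^u(x,p),\ l(x,u)-r\}
\]
is continuous, and nonincreasing in $r$. The QVI and its terminal condition are
\begin{gather}
 G(x,W,W_t,\nabla W)=0\quad\text{in }Q, \label{QVI}\\
 W(T,\cdot)=\lmin. \label{terminal}
\end{gather}
Upper and lower stars denote upper and lower semicontinuous envelopes.

\begin{defi}
A bounded function $W$ on $Q$ is a (viscosity) \emph{subsolution} of \eqref{QVI} if $G(x,W^*,\varphi_t,\nabla\varphi)\ge0$ at each local maximum of $W^*-\varphi$, for all $\varphi\in C^1(Q)$. It is a \emph{supersolution} if $G(x,W_*,\varphi_t,\nabla\varphi)\le0$ at each local minimum of $W_*-\varphi$, and a \emph{solution} if it is both.
\end{defi}

As usual, since $G$ is continuous, it suffices to test with smooth $\varphi$ at strict extrema. In \cite{FKS10} the QVI is also written as
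\begin{equation}
 W_t+\mathcal H(x,W,\nabla W)=0,\qquad
 \mathcal H(x,r,p)=\min\{H^u(x,p)\,;\ u\in U,\ l(x,u)\le r\},
\label{PDE}
\end{equation}
with $\min\emptyset=+\infty$. For \eqref{PDE}, the test inequalities are $\varphi_t+\mathcal H^*\ge0$ for subsolutions and $\varphi_t+\mathcal H_*\le0$ for supersolutions. The next lemma is needed only to transfer our results to that form.

\begin{lem}[cf.\ Proposition 4.6, \cite{FKS10}]\label{equiv}
Equations \eqref{QVI} and \eqref{PDE} have the same subsolutions and the same supersolutions.
\end{lem}

\begin{proof}
By definition, $G(x,r,q,p)\le0$ if and only if $q+\mathcal H(x,r,p)\le0$. Hence the sublevel sets of $\mathcal H$ are closed and $\mathcal H_*=\mathcal H$, which settles the case of supersolutions.

If $G(x,r,q,p)<0$, then for some $\eps>0$ we have $G(\cdot,\cdot,q+\eps,\cdot)\le0$ near $(x,r,p)$, so $q+\mathcal H^*(x,r,p)\le-\eps$. Conversely, if $q+\mathcal H^*(x,r,p)<0$, then $q+\eps+\mathcal H(x,r-\eps,p)\le0$ for small $\eps>0$, so
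$G(x,r,q,p)+\eps=G(x,r-\eps,q+\eps,p)\le0$. Thus $G\ge0$ if and only if $q+\mathcal H^*\ge0$.
\end{proof}

\section{Verification theorem and comparison}

In order to obtain comparison for general terminal data, we allow a bounded continuous terminal cost $g:\R^n\to\R$. Put
\begin{gather*}
 \Pi(u,v)=\max\Big\{\esup_{t\le s\le T}l(x(s),u(s)),\ g(x(T))\Big\}-\frac12\int_t^T|v|^2ds,\\
 V_g(t,x)=\inf_{\alpha\in\Gamma(t,T)}\ \sup_{v\in L^2[t,T]}\Pi(\alpha[v],v).
\end{gather*}
Since $\lmin(x(s))$ is continuous in $s$, the essential supremum is at least $\lmin(x(T))$. Therefore
\begin{equation}
 V_g=V\quad\text{whenever } g\le\lmin.
\label{same}
\end{equation}

\begin{thm}\label{ver}
Assume \textup{(A1)--(A3)}. Let $g$ be bounded and continuous, and let $W$ be bounded on $Q$.

\noindent\textup{(a)} If $W$ is a lower semicontinuous supersolution of \eqref{QVI} and
$\liminf_{\zeta\to(T,y)}W(\zeta)\ge g(y)$ for all $y\in\R^n$, then $V_g\le W$ on $Q$.

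\noindent\textup{(b)} If $W$ is an upper semicontinuous subsolution of \eqref{QVI} and
$\limsup_{\zeta\to(T,y)}W(\zeta)\le g(y)$ for all $y\in\R^n$, then $W\le V_g$ on $Q$.
\end{thm}

We need one calculation. Given a trajectory of \eqref{system}, a number $\rho_0>0$ and a point $\zeta=(\tau,\xi)\in Q$, write
\begin{gather*}
 z(s)=(s,x(s)),\qquad \rho(s)=\rho_0\exp\Big(-2L\int_t^s(1+|v|)\,dr\Big),\\
 D_\zeta(s)=\tfrac12\rho(s)|z(s)-\zeta|^2,\qquad P_\zeta(s)=\rho(s)(z(s)-\zeta)\in\R\times\R^n.
\end{gather*}

\begin{lem}\label{key}
For every control and disturbance, and almost every $s$,
\[
 \dot D_\zeta(s)\le P_\zeta(s)\cdot\big(1,\,b(\xi,u(s),v(s))\big).
\]
\end{lem}

\begin{proof}
We have $\dot D_\zeta=P_\zeta\cdot(1,b(x(s),u,v))-L(1+|v|)\rho|z-\zeta|^2$. Replacing $x(s)$ by $\xi$ in $b$ changes the first term by at most $L(1+|v|)\rho|x(s)-\xi|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ver}]
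Fix $(t,x)\in Q$, and let $K>0$ bound $|l|$, $|g|$ and $|W|$. Call $v$ \emph{moderate} if $\frac12\int_t^T|v|^2ds\le2K+1$. Constants $C$ will depend only on $K$, $L$, $T$. For moderate $v$ and $r\le s$, we have $\int_r^s(1+|v|)\le C\sqrt{s-r}$. Hence, for any control,
\begin{equation}
 |z(s)-z(r)|\le C\sqrt{s-r},\quad |\rho(s)-\rho(r)|\le C\rho_0\sqrt{s-r},\quad
 \rho_0/C\le\rho(s)\le\rho_0.
\label{holder}
\end{equation}

Let $0<\delta<\min\{t,(T-t)/2,1/T\}$ and $T'=T-2\delta$. Choose $\rho_0$ so large that $\rho(s)\delta^2\ge4K$ for all $s$ and all moderate $v$. For $t\le s\le T'$ define
\[
 \Phi(s)=\inf_{\zeta\in Q}\{W(\zeta)+D_\zeta(s)\}\ \text{ in case (a)},\qquad
 \Phi(s)=\sup_{\zeta\in Q}\{W(\zeta)-D_\zeta(s)\}\ \text{ in case (b)}.
\]
A point $\zeta$ attaining the extremum is a \emph{target} at time $s$.

Suppose that $v$ is moderate. If $|\zeta-z(s)|>\delta$, then $D_\zeta(s)>2K$, so $\zeta$ is a worse choice than $z(s)$. The closed ball of radius $\delta$ about $z(s)$ lies in $Q$. By semicontinuity targets exist, and they all lie in this ball. Moreover $\Phi$ is continuous, because the functions $D_\zeta$ are equicontinuous for $\zeta$ in a bounded set.

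We write $\omega(\delta)$ for bounds which tend to $0$ with $\delta$ and do not depend on the control or on the moderate disturbance. A target $\zeta$ at time $T'$ is within $\delta+C\sqrt{2\delta}$ of $(T,x(T))$, and $x(T)$ stays in a fixed compact set. By compactness and the continuity of $g$, the terminal hypothesis gives for such $\zeta$
\begin{equation}
 g(x(T))\le W(\zeta)+\omega(\delta)\ \text{ in (a)},\qquad
 W(\zeta)\le g(x(T))+\omega(\delta)\ \text{ in (b)}.
\label{end}
\end{equation}

\medskip
\emph{Proof of \textup{(a)}.} Take a grid $t=s_0<\dots<s_N=T'$ with constant step $h\le\delta$. At time $s_k$ select a target $\zeta_k=(\tau_k,\xi_k)$, and set $(q_k,p_k)=P_{\zeta_k}(s_k)$. This is the gradient at $\zeta_k$ of the test function $\zeta\mapsto-D_\zeta(s_k)$, so $G(\xi_k,W(\zeta_k),q_k,p_k)\le0$. By \eqref{H} we can select $u_k\in U$ such that
\begin{equation}
 l(\xi_k,u_k)\le W(\zeta_k),\qquad
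 q_k+p_k\cdot b(\xi_k,u_k,w)\le\tfrac12|w|^2\quad\text{for all }w\in\R^d.
\label{choice}
\end{equation}
If there is no target, take any $u_k$. Use $u_k$ on $[s_k,s_{k+1})$ for $k<N$, and $u_N$ on $[T',T]$. We fix the selections in advance as functions of $(z(s_k),\rho(s_k))$. This rule then defines a strategy $\alpha$ satisfying (S1), (S2).

If $v$ is not moderate, then $\Pi(\alpha[v],v)<-K\le W(t,x)$. Let $v$ be moderate. By \eqref{holder}, $|P_{\zeta_k}(s)-(q_k,p_k)|\le C\rho_0\sqrt h$ on $[s_k,s_{k+1}]$. So Lemma \ref{key} and \eqref{choice} give
\[
 \Phi(s_{k+1})-\Phi(s_k)\le D_{\zeta_k}(s_{k+1})-D_{\zeta_k}(s_k)
 \le\int_{s_k}^{s_{k+1}}\Big\{\frac12|v|^2+C\rho_0\sqrt h\,(1+|v|)\Big\}ds.
\]
Summing, and using $\Phi(t)\le W(t,x)$, we obtain for $0\le k\le N$
\[
 W(\zeta_k)\le\Phi(s_k)\le W(t,x)+\frac12\int_t^T|v|^2ds+C\rho_0\sqrt h.
\]
While $u_k$ is in use, $|x(s)-\xi_k|\le\delta+C\sqrt{2\delta}$, and so $l(x(s),u_k)\le W(\zeta_k)+\omega(\delta)$ by \eqref{choice}. Together with \eqref{end} for $\zeta_N$, this yields
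\[
 \Pi(\alpha[v],v)\le W(t,x)+C\rho_0\sqrt h+\omega(\delta).
\]
Thus the right side bounds $V_g(t,x)$. Let $h\to0$ and then $\delta\to0$.

\medskip
\emph{Proof of \textup{(b)}.} Fix $\alpha\in\Gamma(t,T)$. By (S2), a pair $(s,v)$ with $t\le s\le T'$ and $v\in L^2[t,s]$ determines $u=\alpha[v]$, $z$, $\rho$ and $\Phi$ on the closed interval $[t,s]$. Call the pair \emph{good} if
\begin{equation}
 \Phi(s)\ge W(t,x)+\frac12\int_t^s|v|^2dr-\delta(s-t).
\label{good}
\end{equation}
The pair with $s=t$ is good. Since $\Phi\le K$ and $\delta T<1$, the disturbance of any good pair, continued by zero, is moderate.

There is a good pair with no good extension to a longer interval. Indeed, start with $s=t$. At step $j$, pass to a good extension (possibly the same pair) whose end time is within $1/j$ of the supremum of the end times of all good extensions. The union of these disturbances is moderate, and it satisfies \eqref{good} at the limiting time $s$ because $\Phi$ is continuous. A good extension of the union to a time $s'$ was available at every step, so $s'\le s+1/j$ for all $j$.

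Let $(s,v)$ be this pair, and let $\zeta=(\tau,\xi)$ be a target at time $s$. We claim that
\begin{equation}
 s=T'\qquad\text{or}\qquad W(\zeta)\le l(\xi,u(s)).
\label{stop}
\end{equation}
Suppose not. The test function $\zeta'\mapsto D_{\zeta'}(s)$ has gradient $(q,p)=-P_\zeta(s)$ at $\zeta$. As $l(\xi,u(s))<W(\zeta)$, the subsolution inequality forces $q+H^{u(s)}(\xi,p)\ge0$. With $w=\sigma(\xi,u(s))^Tp$, this reads
\[
 -P_\zeta(s)\cdot\big(1,\,b(\xi,u(s),w)\big)\ge\tfrac12|w|^2.
\]
Continue $v$ after time $s$ by the constant $w$. By (S2) this does not alter $u(s)$, and by (S1) we have $u(r)\to u(s)$ as $r\downarrow s$. So Lemma \ref{key} gives $-\dot D_\zeta\ge\frac12|w|^2-\delta$ a.e.\ on some interval $[s,s']$ with $s<s'\le T'$. Then
\[
 \Phi(s')\ge W(\zeta)-D_\zeta(s')\ge\Phi(s)+(s'-s)\big(\tfrac12|w|^2-\delta\big).
\]
The extension to $s'$ is therefore good, a contradiction. This proves \eqref{stop}.

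Now continue $v$ by zero on $(s,T]$. Since $s<T$ and $u=\alpha[v]$ is right-continuous,
\[
 l(\xi,u(s))\le l(x(s),u(s))+L\delta\le\esup_{t\le r\le T}l(x(r),u(r))+L\delta.
\]
Use this in the second case of \eqref{stop}, and \eqref{end} in the first. Since $W(\zeta)\ge\Phi(s)$, in both cases \eqref{good} gives
\[
 \Pi(\alpha[v],v)\ge W(\zeta)-\frac12\int_t^s|v|^2dr-\omega(\delta)\ge W(t,x)-\delta T-\omega(\delta).
\]
As $\delta$ and $\alpha$ are arbitrary, $V_g(t,x)\ge W(t,x)$.
\end{proof}

\begin{cor}\label{comp}
Assume \textup{(A1)--(A3)}. Let $W$ be a bounded subsolution and $Z$ a bounded supersolution of \eqref{QVI}, or of \eqref{PDE}. Suppose that, for some bounded continuous $g$,
\[
 \limsup_{\zeta\to(T,y)}W(\zeta)\le g(y)\le\liminf_{\zeta\to(T,y)}Z(\zeta),\qquad y\in\R^n.
\]
Then $W^*\le Z_*$ on $Q$.
\end{cor}

\begin{proof}
Lemma \ref{equiv} and Theorem \ref{ver} give $W^*\le V_g\le Z_*$.
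\end{proof}

Applying the corollary twice, with $g$ the terminal value of the intermediate solution assumed there, one recovers \cite[Theorem 5.1]{FKS10}.

\section{Characterization of value function}

We use Perron's method in the form due to Ishii \cite{I87}, and recall its proof.

\begin{lem}[cf.\ \cite{I87}]\label{perron}
Let $w_-\le w_+$ be bounded and continuous on $Q$, with $w_-$ a subsolution and $w_+$ a supersolution of \eqref{QVI}. Then the pointwise supremum $w$ of all subsolutions lying between $w_-$ and $w_+$ is a solution of \eqref{QVI}, possibly discontinuous.
\end{lem}

\begin{proof}
Let $w^*-\varphi$ have a strict local maximum at $z$. Choose subsolutions $w_j$ of the family and points $z_j'\to z$ with $w_j(z_j')\to w^*(z)$. Maximum points $z_j$ of $w_j^*-\varphi$ on a small closed ball about $z$ then satisfy $z_j\to z$ and $w_j^*(z_j)\to w^*(z)$. The inequality $G\ge0$ passes to the limit, so $w$ is a subsolution.

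Next, let $\varphi$ touch $w_*$ strictly from below at $z$, and suppose that $G(x,\varphi,\varphi_t,\nabla\varphi)>0$ there. Then $\varphi(z)<w_+(z)$, since otherwise $\varphi$ would touch the supersolution $w_+$ from below. Take a small ball about $z$ and then a small $\eps>0$. On the ball, $\varphi+\eps$ is a classical subsolution below $w_+$, and near its boundary $\varphi+\eps<w$. Replacing $w$ by $\max\{w,\varphi+\eps\}$ in the ball thus gives a member of the family. Hence $w\ge\varphi+\eps$ in the ball, contrary to $w_*(z)=\varphi(z)$.
\end{proof}

\begin{thm}\label{char}
Assume \textup{(A1)--(A3)}. Then $V$ is bounded and Lipschitz continuous on $[0,T]\times\R^n$. It is the only bounded continuous function on this set which satisfies \eqref{terminal} and is a viscosity solution of \eqref{QVI}, or equivalently of \eqref{PDE}.
\end{thm}

\begin{proof}
We first show that $V$ is a solution. The function $w_-=\lmin$ is a subsolution, since $l(x,u)-\lmin(x)\ge0$ for all $u$. The function $w_+=\lmin+M(T-t)$ is a supersolution. Indeed, a test function at a contact point has $\varphi_t=-M$ and $|\nabla\varphi|\le L$, so $\varphi_t+H^u\le0$ for all $u$, and a minimizer $u$ of $l(x,\cdot)$ has $l(x,u)\le w_+$.

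Let $w$ be given by Lemma \ref{perron}. Both $w_-$ and $w_+$ equal $\lmin$ at time $T$. So Theorem \ref{ver} with $g=\lmin$, together with \eqref{same}, gives $w^*\le V\le w_*$ on $Q$. Hence $V=w$ is a continuous solution on $Q$, and
\begin{equation}
 \lmin(x)\le V(t,x)\le\lmin(x)+M(T-t),\qquad (t,x)\in Q.
\label{barrier}
\end{equation}

We turn to the Lipschitz estimates. In \eqref{value}, a disturbance with $\int_t^T|v|^2ds>4L$ does worse than $v=0$ and can be ignored. For any other $v$, the control $\alpha[v]$ is the same for two initial states $x$, $y$. By Gronwall's inequality the two trajectories stay within $C_0|x-y|$ of each other, where $C_0=\exp(LT+2L\sqrt{LT})$. Thus $|V(t,x)-V(t,y)|\le LC_0|x-y|$.

For $0<h\le T$, let $V^h$ be the value function with final time $T+h$. The data do not depend on time, so $V^h(t,x)=V(t-h,x)$ for $t\ge h$. By the first part of the proof, $V^h$ is a continuous solution on $(0,T+h)\times\R^n$, and by \eqref{barrier}, $\lmin\le V^h(T,\cdot)\le\lmin+Mh$. Since $G$ is nonincreasing in $r$, the function $V^h-Mh$ is a subsolution. Theorem \ref{ver} now gives $V^h-Mh\le V\le V^h$ on $Q$. Consequently
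\[
 0\le V(t-h,x)-V(t,x)\le Mh,\qquad h\le t\le T.
\]

Finally, any bounded continuous solution satisfying \eqref{terminal} equals $V$ on $Q$ by Theorem \ref{ver}, and on $[0,T]\times\R^n$ by continuity. Lemma \ref{equiv} gives the statement for \eqref{PDE}.
\end{proof}

\section{Risk-sensitive limit}

Let $B$ be a $d$-dimensional Brownian motion on a reference probability system. For $\theta>0$ and a progressively measurable $U$-valued control, let
\[
 dX(s)=f(X(s),u(s))\,ds+\theta^{-1/2}\sigma(X(s),u(s))\,dB(s),\qquad X(t)=x.
\]
On $Q$ define
\[
 \Psi_\theta(t,x)=\inf_{u(\cdot)}E\int_t^Te^{\theta l(X(s),u(s))}ds,\qquad
 V_\theta=\frac1\theta\log\Psi_\theta.
\]
We quote the following standard fact \cite[Chapter V]{FS06}. Under (A1)--(A3), for each fixed $\theta$, the function $\Psi_\theta$ is a continuous viscosity solution in $Q$ of
\[
 \Psi_t+\min_{u\in U}\Big\{\frac1{2\theta}\tr(\sigma\sigma^TD^2\Psi)+f\cdot\nabla\Psi+e^{\theta l}\Big\}=0.
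\]
Let $\varphi$ be smooth. Test this equation with $e^{\theta(\varphi+c)}$, where $c$ is the value of $V_\theta-\varphi$ at a local extremum, and divide by $\theta\Psi_\theta$. We find that
\begin{equation}
 \min_{u\in U}\Big\{\varphi_t+H^u(x,\nabla\varphi)+\frac1{2\theta}\tr(\sigma\sigma^TD^2\varphi)
 +\frac1\theta e^{\theta(l(x,u)-V_\theta)}\Big\}
\label{log}
\end{equation}
is nonnegative at local maxima of $V_\theta-\varphi$ and nonpositive at local minima.

\begin{lem}\label{bounds}
For $(t,x)\in Q$,
\[
 -L+\theta^{-1}\log(T-t)\le V_\theta(t,x)\le\lmin(x)+M(T-t)+\theta^{-1}\log(2nT).
\]
\end{lem}

\begin{proof}
The lower bound follows from $l\ge-L$. For the upper bound, use a constant control $u$ with $l(x,u)=\lmin(x)$. Put $Y(s)=\int_t^s\sigma(X(r),u)\,dB(r)$ and $\lambda=L\sqrt{n\theta}$. Then
\[
 \theta l(X(s),u)\le\theta\lmin(x)+\theta L^2(T-t)+\lambda\max_i|Y_i(s)|.
\]
Each $Y_i$ has quadratic variation at most $L^2(T-t)$, so $Ee^{\pm\lambda Y_i(s)}\le e^{\lambda^2L^2(T-t)/2}$. Summing over $i$ and the two signs gives
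$Ee^{\theta l(X(s),u)}\le2n\,e^{\theta(\lmin(x)+M(T-t))}$. Now integrate in $s$.
\end{proof}

\begin{thm}\label{limit}
Assume \textup{(A1)--(A3)}. As $\theta\to\infty$, $V_\theta\to V$ uniformly on compact subsets of $(0,T)\times\R^n$.
\end{thm}

\begin{proof}
For $z\in Q$, let $\overline V(z)$ and $\underline V(z)$ be the upper and lower limits of $V_\theta(z')$ as $\theta\to\infty$ and $z'\to z$. They are upper and lower semicontinuous, respectively, and Lemma \ref{bounds} gives
\begin{equation}
 -L\le\underline V\le\overline V\le\lmin+M(T-t).
\label{relaxed}
\end{equation}

Let $\varphi$ be smooth, and let $\overline V-\varphi$ have a strict local maximum at $z=(t,x)$. Maximizing over a small closed ball, we get $\theta_j\to\infty$ and local maximum points $z_j=(t_j,x_j)\to z$ of $V_{\theta_j}-\varphi$ with $V_{\theta_j}(z_j)\to\overline V(z)$. For any $u$ with $l(x,u)<\overline V(z)$, the last two terms in \eqref{log} tend to $0$ along this sequence. Hence $\varphi_t+H^u(x,\nabla\varphi)\ge0$ at $z$ for each such $u$, and $\overline V$ is a subsolution of \eqref{QVI}.

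At a strict local minimum $z$ of $\underline V-\varphi$, take $\theta_j$ and $z_j$ in the corresponding way. Let $u_j$ attain the minimum in \eqref{log}, and pass to a subsequence with $u_j\to u$. The exponential term is positive, so $\varphi_t+H^u(x,\nabla\varphi)\le0$ at $z$. The other terms are bounded, so for some constant $C$,
\[
 l(x_j,u_j)-V_{\theta_j}(z_j)\le\theta_j^{-1}\log(C\theta_j).
\]
Hence $l(x,u)\le\underline V(z)$, and $\underline V$ is a supersolution of \eqref{QVI}.

By \eqref{relaxed}, Theorem \ref{ver} applies to $\overline V$ with $g=\lmin$, and to $\underline V$ with $g\equiv-L$. In view of \eqref{same}, we obtain $\overline V\le V\le\underline V$. So $\overline V=\underline V=V$ on $Q$, which is the asserted convergence.
\end{proof}

\begin{rem}
This proof also shows that $V$ is a continuous solution of \eqref{QVI} with $V\le\lmin+M(T-t)$, while $V\ge\lmin$ follows by taking $v=0$ in \eqref{value}. Hence Lemma \ref{perron} can be omitted if the two main theorems are proved together.
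\end{rem}

\end{document}
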